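# Cross-Group Link Recommendations Raise Welfare at Every Privilege Gap, Given Cheap Links and Enough Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork, Hays, Hu, Immorlica and Perdomo showed that recommending links between a privileged and an unprivileged group improves welfare over all equilibria of a network formation game, provided the groups are sufficiently unequal. We remove this proviso for large populations and small link costs. Assume that everyone has a positive chance of lacking an opportunity and a positive chance of having a spare one. If one group strictly stochastically dominates the other, however slightly, then making an explicit number of additional recommendations cross-group raises average utility over all equilibria. The criterion extends to any number of groups and any regular recommendation graph. For policies that treat the members of each group alike, it is sharp up to the cost of one link per person.

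We also compare minimum utilities when the privileged group is strictly less likely to lack an opportunity, and we give welfare bounds that are uniform in the number of recommendations. Examples show that the link cost must be restricted, and that very large budgets can over-integrate a network. Finally, for large groups of even size and policies that treat their members alike, equilibria exist at every positive link cost. This answers a question of Dwork et al.

## 1 Introduction

Job leads travel along professional ties, and platforms influence which ties exist. A platform that introduces well-placed people to poorly placed ones may hope to reduce inequality. Whether it also increases total welfare is less clear, because users respond by adding and dropping other links, and the resulting game has many equilibria.

Dwork, Hays, Hu, Immorlica and Perdomo (2025), henceforth DHHIP, study this question in a model where people pass spare opportunities to random neighbors. A link costs each endpoint $\gamma$, except for $k$ recommended links per person, which are free. Let $g_0$ and $b_0$ be the probabilities that a privileged and an unprivileged person receive no opportunity from outside the network.

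Their main result (Propositions 5.1 and 5.2) assumes that $g_0$ is small enough and $b_0$ is close enough to one, with thresholds that may depend on $k$. For an interval of costs, it makes two comparisons over all equilibria. Cross-group recommendations beat no recommendations, and a larger cross-group fraction beats a sufficiently smaller one. In the proof, the interval is chosen so that unprivileged people form no links of their own.

We show that large inequality is not needed. When links are cheap, both groups form networks, and each person adds links until the last one barely pays. A privileged person needs help less often and stops sooner, so each of their links carries more. A cross-group link therefore transfers opportunities to the unprivileged side, where they are worth more. This remains true after everyone has adjusted their other links. The gain grows with the number of such links, whereas the first-order spread between equilibria does not.

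**Our contributions.** Throughout, the population is large, and everyone has a positive chance of lacking an opportunity and of having a spare one.

1. *No inequality threshold.* For fixed budgets and small costs, an explicit score ranks policies by average utility over all equilibria, once the scores differ by a stated margin (Theorem 4.1). Cross-group links earn a positive premium under any strict stochastic dominance. For policies that treat group members alike, the margin is sharp up to one link per person. Theorem 4.2 compares minimum utilities for two such groups when $g_0<b_0$.
2. *No gap between fractions.* When inequality is large, with thresholds independent of $k$, each additional cross-group recommendation per unprivileged person improves both welfare measures at small costs (Corollary 4.3).
3. *Many groups.* For groups ordered by privilege, pairing the most privileged with the least privileged maximizes the score (Corollary 4.4).
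4. *Large budgets.* For every budget, we determine average utility in all equilibria up to $O(\gamma)$. When the unprivileged group is at most half the population, this yields gains of constant size per person for suitable $k$ of order $1/\gamma$ (Theorem 4.5).
5. *Existence.* DHHIP prove existence when unprivileged people form no links of their own, and ask about the remaining parameters. We prove it for all their policies and all positive costs, keeping their convention of even group sizes (Proposition 3.3).

**Related work.** The closest work is DHHIP; our comparisons and numbering refer to its arXiv version. Its model extends that of Dwork, Hays, Kleinberg and Raghavan (2024). We take three ideas from these two papers: dissatisfied individuals of the same kind must form a clique, it suffices to check deletions of single links, and equilibria can be sought among regular graphs. The limiting utility $1-g_0(1+\mu_G)e^{-\mu_G}$ of the privileged group also appears in DHHIP. We add sharp first-order bounds for all groups, an approximation uniform in the budget, and control of the exceptional individuals who can determine the minimum utility.

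Strategic formation of job contact networks goes back to Boorman (1975) and Calvó-Armengol (2004); see also Galeotti and Merlino (2014). Bolte, Immorlica and Jackson (2020) show that spreading referrals more evenly can raise productivity when homophily is exogenous. Our existence proof uses monotone iteration, as in Tarski (1955). Corollary 4.4 is a form of negative assortative matching (Becker, 1973).

**Organization of the paper.** Section 2 gives the model and Section 3 describes its equilibria. Section 4 contains the welfare results, and Section 5 lists open questions. All proofs are in the appendices.

## 2 Model

There are $n$ individuals in groups $V_1,\dots,V_m$ with fixed positive shares $\pi_t$. The sizes $\pi_tn$ are even integers. A member of $V_t$ independently receives $\ell\in\{0,\dots,C\}$ exogenous opportunities with probability $p_{t\ell}$. They keep one and pass the rest to distinct, uniformly random neighbors, as far as possible. Put
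$$q_t=p_{t0},\qquad \mu_t(d)=\sum_{\ell\ge1}\min\{\ell-1,d\}\,p_{t\ell},\qquad \mu_t=\mu_t(C),\qquad f_t(d)=\frac{\mu_t(d)}{d},$$
with $f_t(0)=f_t(1)$. We assume $q_t>0$ and $\mu_t>0$, and write $q=\min_tq_t$ and $\bar\mu=\sum_t\pi_t\mu_t$. An individual's subscript on a group parameter refers to that individual's group.

A *policy* with *budget* $k\ge0$ is a $k$-regular graph $Q$ of recommended links. Let $Q_i$ be the set of people recommended to $i$. In a network $E$, individual $i$ has neighbors $N_i$, degree $d_i$, and *organic* neighbors $O_i=N_i\setminus Q_i$, with $o_i=|O_i|$. Set
$$x_i=f_i(d_i),\qquad v_i=f_i(d_i+1),\qquad P_i=q_i\prod_{j\in N_i}(1-x_j).$$
Here $x_i$ is the chance that $i$ helps a given neighbor, $v_i$ is the chance that $i$ would help a new one, and $P_i$ is the chance that $i$ ends up with nothing. At link cost $\gamma>0$, utility is
$$u_i=1-P_i-\gamma o_i .$$
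Utilitarian welfare is $W(E)=\frac1n\sum_iu_i$, and Rawlsian welfare is $W_{\min}(E)=\min_iu_i$.

As in DHHIP, an *equilibrium* is a defection-free pairwise Nash network. This means that nobody strictly gains by deleting a link, and that no two nonadjacent individuals each strictly gain by linking to the other while deleting some (possibly none) of their own links.

Let $k_{ts}$ be the average number of recommendations from a member of $V_t$ into $V_s$. A policy is *uniform* if every member of $V_t$ has exactly this number, for all $t,s$.

The *two-group model* has a green group $G$ and a blue group $B$, with distributions $g\ne b$, where $g$ stochastically dominates $b$. The uniform policy $(k,\rho)$ gives each blue $\rho k$ green recommendations and each green $\sigma k$ blue ones, where $\sigma=\rho\pi_B/\pi_G$. We consider only values for which $\rho k,\sigma k\in\{0,\dots,k\}$.

"Small $\gamma$" means below a threshold that depends on the distributions, shares and budgets, unless stated otherwise. "Large $n$" means above a threshold that may also depend on $\gamma$. Neither depends on the particular policy or equilibrium. DHHIP quantify their bound on $n$ before $\gamma$. Ours depends on $\gamma$, as does the size of the exceptional set in their proof.

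## 3 Equilibrium properties

Define the *acceptance threshold* of $i$ by
$$\tau_i=\min\big(\{\gamma/P_i\}\cup\{x_j:j\in O_i\}\big).$$
Call $i$ *content* if $v_i\le\tau_i$, that is, if $i$ would not gain from linking to a copy of themself.

**Lemma 3.1.** *A network $E$ is an equilibrium if and only if $Q\subseteq E$ and:*

- **(K)** *$\gamma\le(P_i+\gamma)x_j$ for all $i$ and all $j\in O_i$;*
- **(A)** *any two distinct individuals with $v_i>\tau_j$ and $v_j>\tau_i$ are adjacent.*

**Lemma 3.2.** *The following hold in every equilibrium.*

*(a) Every $i$ has $u_i\ge1-q_i$ and $o_i\le1/\gamma$.*

*(b) Every $i$ has $\lambda_i:=\sum_{j\in N_i}x_j\le4C$ and $P_i\ge p_*:=qe^{-4C/q}$.*

*(c) All but at most $m(k+1+1/\gamma)^2$ individuals are content.*

The next result ensures that our comparisons between uniform policies are not vacuous.

**Proposition 3.3.** *For all distributions, all $\gamma>0$ and all $k$, every uniform policy has an equilibrium when $n$ is large.*

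Equilibrium welfare is governed by two numbers per group:
$$z_t=q_te^{-\mu_t},\qquad L_t=(1+\mu_t)z_t .$$
As $\gamma\to0$ with $k$ fixed, $z_t$ is a typical member's chance of ending up with nothing, and $L_t$ adds their link costs to it.

**Proposition 3.4 (fixed budgets).** *Fix $k$ and distributions with distinct $z_t$. For small $\gamma$ and large $n$, in every equilibrium of every policy with budget $k$, the average utility of $V_t$ is*
$$U_t=1-L_t+\gamma\left[\frac{\mu_t(1+\mu_t)}2+k+L_t\sum_sk_{ts}\Big(\frac1{z_s}-\frac1{z_t}\Big)-\theta_t\right]+O(\gamma^2)\tag{1}$$
*for some $\theta_t\in[-1,\mu_t]$.*

Only $\theta_t$ and the error depend on the equilibrium. The constant in the error depends on $k$, so large budgets need a different description. Let $\kappa=k\gamma$, and let $A$ be the adjacency matrix of $Q$ divided by $k$, or the identity if $k=0$. Define
$$\phi_i(T)=\min\{\mu_i,\ \kappa e^T/z_i\},\qquad \Lambda_i(T)=\max\{z_ie^{-T},\ L_ie^{-T}-\kappa\}.$$

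**Proposition 3.5 (all budgets).** *The system*
$$y_i^*=\phi_i(T_i^*),\qquad T^*=Ay^*-y^*\tag{2}$$
*has a unique solution, which is constant on groups if $Q$ is uniform. There is a constant $K$, depending only on $C$ and $q$, such that for all $\gamma\le1$, all $k$ and large $n$, every equilibrium satisfies*
$$\frac1n\sum_i\big|u_i-1+\Lambda_i(T_i^*)\big|\le K\gamma .$$

The number $T_i^*$ approximates the net flow of opportunities to $i$ along recommended links.

## 4 Social welfare analysis

Define the *premium* of a link between groups $s$ and $t$, and the *score* of a policy, by
$$\Pi_{st}=(L_s-L_t)\Big(\frac1{z_t}-\frac1{z_s}\Big),\qquad S(Q)=k+\frac1n\sum_{\{i,j\}\in Q}\Pi_{ij}.$$
The term $k$ is the direct value of the subsidy, which is not charged to welfare in this model. It cancels between policies with equal budgets.

If group $t$ strictly stochastically dominates group $s$, then $q_t\le q_s$ and $\mu_t\ge\mu_s$, with at least one inequality strict. Both $e^{-\mu}$ and $(1+\mu)e^{-\mu}$ are strictly decreasing for $\mu\ge0$. Hence
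$$z_t<z_s,\qquad L_t<L_s,\qquad \Pi_{st}>0.$$

**Theorem 4.1.** *Fix distributions with distinct $z_t$, budgets $k,k'\ge0$, and $\varepsilon>0$. Let $Q,Q'$ be policies with these budgets.*

*(a) There is $\bar\gamma>0$ such that the following holds for all $\gamma<\bar\gamma$ and large $n$. If*
$$S(Q)-S(Q')\ge\bar\mu+1+\varepsilon,$$
*then $W(E)>W(E')$ for all equilibria $E$ of $Q$ and $E'$ of $Q'$.*

*(b) Suppose $Q,Q'$ are uniform, with counts $k_{ts},k'_{ts}$ independent of $n$, and*
$$S(Q)-S(Q')\le\bar\mu-\varepsilon.$$
*Then there are arbitrarily small $\gamma$ at which, for large $n$, some equilibria $E$ of $Q$ and $E'$ of $Q'$ have $W(E)<W(E')$.*

In the two-group model, write $\Pi=\Pi_{BG}>0$. The score of $(k,\rho)$ is $k(1+\rho\pi_B\Pi)$. So, for small $\gamma$ and over all equilibria:

- $(k,1)$ beats no recommendations if $k(1+\pi_B\Pi)>1+\bar\mu$. In particular, any $k\ge1+\bar\mu$ works, whatever the privilege gap.
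- $(k,\rho)$ beats $(k,\rho')$ if $(\rho-\rho')k>(1+\bar\mu)/(\pi_B\Pi)$.

For example, take equal groups with distributions on $\{0,2\}$, $g_0=1/4$ and $b_0=5/8$. Then $\Pi\approx2.36$ and $\bar\mu=9/16$. The first comparison holds for every $k\ge1$, and the second whenever $(\rho-\rho')k\ge2$.

Rawlsian welfare needs a separate argument, because the minimum may be attained by one of the few individuals whom averaging ignores. Let $r=z_B/z_G$. Consider the large-inequality condition
$$3g_0\le b_0e^{-8C}\quad\text{and}\quad\mu_B<e^{-C}.\tag{3}$$
If (3) holds, put $\hat r=r$. Otherwise let $\hat r$ be the positive root of $\hat rg_0e^{-\mu_G/\hat r}=z_B$. The left side is increasing, and evaluating it at $1$ and at $r$ shows that this root lies in $(1,r)$.

**Theorem 4.2.** *In the two-group model, suppose $g_0<b_0$ and*
$$k-k'+(1+\mu_B)\big[\rho k(\hat r-1)-\rho'k'(r-1)\big]>1+2\mu_B .$$
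*Then for small $\gamma$ and large $n$, we have $W_{\min}(E)>W_{\min}(E')$ for all equilibria $E$ of $(k,\rho)$ and $E'$ of $(k',\rho')$.*

Since $\hat r>1$, enough cross-group recommendations beat both no recommendations and purely in-group ones, whenever $g_0<b_0$.

In the large-inequality setting of DHHIP, we obtain thresholds independent of the budget and need no gap between fractions.

**Corollary 4.3.** *There are $\bar g_0,\underline b_0\in(0,1)$, depending only on $C$ and $\pi_B$, with the following property. In the two-group model, let $g_0\le\bar g_0$, $b_0\ge\underline b_0$, $k\ge1$ and $\rho>0$. For small $\gamma$ and large $n$, every equilibrium of $(k,\rho)$ has strictly larger $W$ and $W_{\min}$ than*

- *every equilibrium without recommendations, and*
- *every equilibrium of $(k,\rho')$, for every $\rho'<\rho$.*

*The same holds for $b_0(1-b_0-b_1)<\gamma<\gamma_1$, where $\gamma_1>0$ does not depend on $b$.*

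The last range is the regime that DHHIP analyze, in which blues form no organic links.

With more groups, the score identifies a good policy. List the individuals from most to least privileged. Cut the list at the group boundaries and at their mirror images. The *mirror policy* joins each resulting block to its mirror image by a $k$-regular graph.

**Corollary 4.4.** *If the groups are totally ordered by strict stochastic dominance, the mirror policy maximizes $S$ among policies with budget $k$. For small $\gamma$ and large $n$ it has an equilibrium. Each of its equilibria $E$ satisfies*
$$W(E)\ge W(E')-(1+\bar\mu)\gamma-O(\gamma^2)$$
*for every equilibrium $E'$ of every policy with budget $k$.*

For fixed $k$, the gains above vanish with $\gamma$. The next theorem allows $k$ to grow.

**Theorem 4.5.** *In the two-group model, let $\pi_B\le\pi_G$, $\gamma\le1$, $k\ge1$, and let $n$ be large. Let $E_\rho$ be any equilibrium of $(k,\rho)$ and $E^0$ any equilibrium without recommendations. Let $K=K(C,g_0)$ be as in Proposition 3.5.*

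*(a) $W(E_1)-W(E^0)\ge\frac12z_G\min\{k\gamma,\mu_G\}-2K\gamma$.*

*(b) There are $c,\kappa_0>0$, independent of $k$ and $\gamma$, such that for $k\gamma\le\kappa_0$ and $\rho>\rho'$,*
$$W(E_\rho)-W(E_{\rho'})\ge c(\rho-\rho')\min\{k\gamma,1\}-2K\gamma .$$
*If $\mu_G>\mu_B$ and $z_B>(1+\mu_G)g_0e^{\mu_G}$, the restriction $k\gamma\le\kappa_0$ can be dropped.*

The bound in (a) is positive once $k$ and $1/\gamma$ exceed a constant that does not depend on $b$.

Some restriction on the cost is necessary even under extreme inequality. Under mild inequality, monotonicity in $\rho$ also requires a restriction on the budget.

**Proposition 4.6.** *Consider the two-group model with equal groups and large $n$.*

*(a) For every $k\ge1$, there are $g,b,\gamma$, with $g_0$ and $1-b_0$ arbitrarily small, such that some equilibrium of $(k,1)$ has smaller $W$ than some equilibrium without recommendations.*

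*(b) Suppose $b_0/g_0<e^{\mu_G-\mu_B}$. If $\gamma$ is small in terms of $g,b,C$, and $k\ge C/\gamma$, then for some $\rho<1$ every equilibrium of $(k,\rho)$ has larger $W$ than every equilibrium of $(k,1)$.*

## 5 Discussion and future work

When links are cheap, any privilege gap makes cross-group recommendations valuable. The size of the gap determines how many are needed to outweigh equilibrium selection. Three questions remain open here.

**The exact margin.** Theorem 4.1 does not decide score differences between $\bar\mu$ and $\bar\mu+1$, where the integrality of degrees matters.

**The worst-off individual.** Outside condition (3), Theorem 4.2 uses a rate $\hat r<r$. It therefore requires a proportional gap between $\rho$ and $\rho'$. We do not know the best rate.

**Existence without symmetry.** Proposition 3.3 does not cover odd group sizes or arbitrary non-uniform policies.

## References

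- G. S. Becker (1973). A theory of marriage: Part I. *Journal of Political Economy* 81.
- G. Birkhoff (1946). Tres observaciones sobre el álgebra lineal. *Univ. Nac. Tucumán Rev. Ser. A* 5.
- L. Bolte, N. Immorlica and M. O. Jackson (2020). The role of referrals in immobility, inequality, and inefficiency in labor markets. arXiv:2012.15753.
- S. A. Boorman (1975). A combinatorial optimization model for transmission of job information through contact networks. *Bell Journal of Economics* 6.
- A. Calvó-Armengol (2004). Job contact networks. *Journal of Economic Theory* 115.
- G. A. Dirac (1952). Some theorems on abstract graphs. *Proc. London Math. Soc.* (3) 2.
- C. Dwork, C. Hays, L. Hu, N. Immorlica and J. Perdomo (2025). Inducing efficient and equitable professional networks through link recommendations. arXiv:2503.04542. Conference version in *FORC 2026*, LIPIcs 368, article 13.
- C. Dwork, C. Hays, J. Kleinberg and M. Raghavan (2024). Equilibria, efficiency, and inequality in network formation for hiring and opportunity. *EC 2024*; arXiv:2402.13841.
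- A. Galeotti and L. P. Merlino (2014). Endogenous job contact networks. *International Economic Review* 55.
- A. Tarski (1955). A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5.

## A Preliminaries

We use two classical theorems. A graph on $N\ge3$ vertices with minimum degree at least $N/2$ has a Hamilton cycle (Dirac, 1952). Every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff, 1946).

The function $f_t$ is nonincreasing and at most $1-q_t$. The function $\mu_t(\cdot)$ is nondecreasing and equals $\mu_t\le C$ from $C$ onward. Therefore
$$v_i\le x_i\le2v_i,\qquad d_i(x_i-v_i)\le v_i,\qquad 0\le\mu_i-d_ix_i\le Cx_i.\tag{4}$$
For the last inequality, note that $x_i\ge\mu_i/C$ when $d_i<C$. For a fixed distribution and small $\gamma$, we also have
$$v_i=O(\gamma)\ \Longrightarrow\ x_i=\frac{\mu_i}{d_i},\quad v_i=\frac{\mu_i}{d_i+1},\quad x_i=v_i(1+O(\gamma)).\tag{5}$$

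In an equilibrium, define the net organic and recommended inflows
$$\delta_i=\sum_{j\in O_i}(x_j-x_i),\qquad T_i=\sum_{j\in Q_i}(x_j-x_i).$$
Then $\lambda_i=d_ix_i+\delta_i+T_i$ and $\sum_i\delta_i=0$. Summing (K) over $O_i$ gives
$$\gamma o_i\le(P_i+\gamma)(o_ix_i+\delta_i).\tag{6}$$

Call $i$ *1-typical* or *2-typical* if everyone within distance 1 or 2 of $i$, respectively, is content. By Lemma 3.2(a,c), the number of other individuals is bounded independently of $n$. For large $n$ they contribute $O(\gamma^2)$ to any group average of bounded quantities.

Let $i$ be 1-typical. Contentment and Lemma 3.2(b) give
$$x_j\le2\gamma/p_*\quad(j\in N_i\cup\{i\}),\qquad v_i\le x_j\ \text{ and }\ v_j\le x_i\quad(j\in O_i).\tag{7}$$
Expanding the logarithm, and using $x_j\le1-q$ and $\lambda_i\le4C$, we get
$$\ln(q_i/P_i)=d_ix_i+\delta_i+T_i+\tfrac12\sum_{j\in N_i}x_j^2+O(\gamma^2),\tag{8}$$
with a constant depending only on $C$ and $q$.

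## B Deferred proofs

### B.1 Deferred proofs for Section 3

**Proof of Lemma 3.1.** Adding a missing recommended link strictly helps both endpoints, so equilibria contain $Q$. Now let $E\supseteq Q$. Deleting a recommended link never helps. Deleting an organic link to $j$ raises $P_i$ by $P_ix_j/(1-x_j)$. So no single deletion helps exactly when (K) holds.

Assume (K). Deleting $h$ organic links multiplies $P_i$ by at least $(1+\gamma/P_i)^h\ge1+h\gamma/P_i$, so this does not help either.

It remains to show that $i$ can strictly gain from a new link to $j$ exactly when $v_j>\tau_i$. If $v_j>\tau_i$, then $i$ gains by adding $j$, or by exchanging their worst organic neighbor for $j$. If $v_j\le\tau_i$, adding $j$ alone does not help. Adding $j$ while deleting a nonempty set of organic links is then no better than deleting all but one link of that set, which does not help. ∎

We will often use the following consequence of (A). It holds because $\tau_j\le x_i$ for $j\in O_i$.

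> **(Cl)** The organic neighbors $j$ of $i$ with $v_j>x_i$ form a clique.

**Proof of Lemma 3.2.** (a) Deleting all organic links does not help, and it leaves utility at least $1-q_i\ge0$. So $u_i\ge1-q_i$ and $\gamma o_i\le1$.

(b) If the clique in (Cl) has $h$ members, each has degree at least $h$. Together they contribute at most $C$ to $\lambda_i$. The other organic neighbors have $x_j\le2v_j\le2x_i$ and contribute at most $2C$. The $k$ recommended neighbors have degree at least $k$ and contribute at most $C$. The bound on $P_i$ follows from $-\ln(1-x)\le x/q$ for $0\le x\le1-q$.

(c) By (A), non-content individuals of the same group and the same degree $d$ are pairwise adjacent, so there are at most $d+1$ of them. Sum over groups and over $d\le k+1/\gamma$. ∎

**Proof of Proposition 3.3.** For an integer vector $d$ with all $d_s\ge k$, and an integer $h>k$, let
$$M_t(h;d)=q_tf_t(h)\,(1-f_t(h))^{h-1-k+k_{tt}}\prod_{s\ne t}(1-f_s(d_s))^{k_{ts}}.$$
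Let $F_t(d)$ be the largest $h>k$ with $M_t(h;d)\ge\gamma$, or $k$ if there is none. Since $M_t(h;d)\le C/h$, the map $F$ is bounded. It is also nondecreasing in $d$. Iterating it from $(k,\dots,k)$ therefore reaches a fixed point $d$.

Add to $Q$ a $(d_t-k)$-regular graph of new links inside each $V_t$. For large $n$ this can be done one perfect matching at a time. Indeed, the unused pairs in $V_t$ contain a Hamilton cycle by Dirac's theorem, and $|V_t|$ is even.

For $i\in V_t$, condition (K) is vacuous if $d_t=k$. Otherwise it reads $M_t(d_t;d)\ge\gamma$, which holds. Moreover,
$$P_iv_i\le M_t(d_t+1;d)<\gamma,$$
and organic neighbors have $x_j=x_i\ge v_i$. So everyone is content. For any pair, labeled so that $v_j\le v_i$, we get $v_j\le\tau_i$. Thus (A) holds. ∎

**Proof of Proposition 3.4.** Let $i$ be 1-typical. By (5) and (7), $d_ix_i=\mu_i$, $d_i=\Omega(1/\gamma)$, and $x_j=x_i(1+O(\gamma))$ for $j\in O_i$. In particular $O_i\neq\varnothing$, and $\delta_i,T_i=O(\gamma)$. So (8) gives $P_i=z_i+O(\gamma)$. Contentment bounds $x_i$ from above and (K) bounds it from below, giving
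$$x_i=\gamma/z_i+O(\gamma^2).\tag{9}$$
Hence $\sum_{j\in N_i}x_j^2=\gamma\mu_i/z_i+O(\gamma^2)$, and (8) becomes
$$P_i=z_i(1-\delta_i-T_i)-\gamma\mu_i/2+O(\gamma^2).\tag{10}$$
Contentment gives $\mu_iP_i\le\gamma(d_i+1)$. For an upper bound on $d_i$, multiply (6) by $d_i/o_i=1+O(\gamma)$. Together these give
$$-\gamma\le\gamma d_i-\mu_iP_i\le\gamma\mu_i+z_i\delta_i+O(\gamma^2).\tag{11}$$

If $i$ is 2-typical, (9) also holds for its neighbors. Since the $z_t$ are distinct, all its organic neighbors lie in its own group. Thus only boundedly many organic links join different groups. Links within $V_t$ cancel in $\sum_{i\in V_t}\delta_i$, so the average of $\delta_i$ over $V_t$ is $O(\gamma^2)$.

By (11), the average of $\gamma d_i-\mu_iP_i$ over $V_t$ is $\gamma\theta_t+O(\gamma^2)$ for some $\theta_t\in[-1,\mu_t]$. By (9), the average of $T_i$ is $\gamma\sum_sk_{ts}(1/z_s-1/z_t)+O(\gamma^2)$. Substitute these and (10) into
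$$u_i=1-(1+\mu_i)P_i+\gamma k-(\gamma d_i-\mu_iP_i)$$
and average to obtain (1). ∎

**Proof of Proposition 3.5.** All constants in this proof depend only on $C$ and $q$.

*Step 1: the system (2).* Each $\phi_i$ is nondecreasing and $C$-Lipschitz. Consider the map
$$\Psi(y)=\frac{Cy+\phi(Ay-y)}{1+C}.$$
If two arguments differ by $w$, the $i$th coordinates of their images differ by
$$\frac{(C-\alpha_i)w_i+\alpha_i(Aw)_i}{1+C}\qquad\text{for some }\alpha_i\in[0,C].$$
So $\Psi$ is a contraction in the maximum norm. Its unique fixed point is the unique solution of (2), and it lies in $[0,C]^n$. If $Q$ is uniform, $\Psi$ preserves vectors that are constant on groups, so the fixed point is one of them.

*Step 2: organic links are balanced on average.* For 1-typical $i$, (4) and (7) give
$$\delta_i\ge-o_i(x_i-v_i)\ge-v_i\ge-\gamma/p_*.$$
Also $|\delta_i|\le4C$ for all $i$, and $\sum_i\delta_i=0$. Hence $\epsilon_i:=\gamma+|\delta_i|$ satisfies $\sum_i\epsilon_i=O(\gamma n)$.

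*Step 3: an equilibrium nearly solves (2).* Put $y_i=kx_i\le\mu_i$, so that $T=Ay-y$. Let $i$ be 1-typical. By (4), (7) and (8),
$$P_i=z_ie^{-T_i+O(\epsilon_i)}.\tag{12}$$
We claim that
$$y_i=\min\{\mu_i,\kappa/P_i\}+O(\epsilon_i),\qquad \gamma o_i=(\mu_iP_i-\kappa)^++O(\epsilon_i).\tag{13}$$
We have $d_ix_i=\mu_i+O(\gamma)$, and contentment gives
$$P_id_ix_i\le P_i(d_i+1)v_i\le\gamma d_i+\gamma.$$
If $o_i=0$, then $y_i=\mu_i+O(\gamma)$ and $\mu_iP_i\le\kappa+O(\gamma)$, which proves (13).

Otherwise pick $j\in O_i$. Since $d_j\ge k$, (4) and (7) give $kx_j\le(k+1)v_j\le(k+1)x_i$. By (K), $\gamma k\le(P_i+\gamma)(k+1)x_i$. Adding (6) yields $\gamma d_i\le P_id_ix_i+O(\epsilon_i)$. Thus $d_i|\gamma-P_ix_i|=O(\epsilon_i)$. It follows that
$$y_i=\kappa/P_i+O(\epsilon_i),\qquad \gamma o_i=\mu_iP_i-\kappa+O(\epsilon_i).$$
Since $y_i\le\mu_i$ and $o_i\ge0$, this proves (13).

Combining (12) and (13),
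$$y_i=\phi_i(T_i)+O(\epsilon_i),\qquad 1-u_i=\Lambda_i(T_i)+O(\epsilon_i).\tag{14}$$
For the boundedly many other individuals, both errors are $O(1)$.

*Step 4: stability.* Let $w=y-y^*$. By (14) and Step 2,
$$w_i=\alpha_i\big((Aw)_i-w_i\big)+\eta_i,\qquad\alpha_i\in[0,C],\qquad\|\eta\|_1=O(\gamma n).$$
Hence $|w_i|\le\frac{C}{1+C}|(Aw)_i|+|\eta_i|$. As $A$ is doubly stochastic, $\|w\|_1\le(1+C)\|\eta\|_1$. So $\|T-T^*\|_1=O(\gamma n)$. Each $\Lambda_i$ is $O(1)$-Lipschitz on $[-C,C]$, and (14) finishes the proof. ∎

### B.2 Deferred proofs for Section 4

**Proof of Theorem 4.1.** Each recommended link $\{i,j\}$ contributes $\Pi_{ij}$ to $\sum_iL_i\sum_{j\in Q_i}(1/z_j-1/z_i)$. Averaging (1) over groups therefore gives
$$W(E)-W(E')=\gamma\Big[S(Q)-S(Q')-\sum_t\pi_t(\theta_t-\theta_t')\Big]+O(\gamma^2).\tag{15}$$
The sum is at most $1+\bar\mu$, which proves (a).

For (b), add regular graphs within groups, as in the proof of Proposition 3.3, with total degrees $d_t=\mu_tz_t/\gamma+O(1)$. Direct expansion gives (9) and (10), with $\delta_i=0$. Hence, for $i\in V_t$,
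$$\mu_tP_i/\gamma=D_t+O(\gamma),\qquad D_t=\mu_tz_t/\gamma+c_t,$$
where $c_t$ depends on the policy but not on $\gamma$ or the degrees.

Condition (K) and contentment together read $d_t-\mu_t\le\mu_tP_i/\gamma\le d_t+1$. As before, they imply equilibrium. Fix $\eta>0$ with $2\eta<\min_t\mu_t$ and $3\eta<\varepsilon$. For small $\gamma$, any integers with $d_t-D_t\in[-1+\eta,\mu_t-\eta]$ give an equilibrium. It satisfies (1) with $\theta_t=d_t-D_t$.

Choose $d_t=\lfloor D_t+\mu_t-\eta\rfloor$ under $Q$, and $d_t'=\lceil D_t'-1+\eta\rceil$ under $Q'$. Both choices are in the allowed range. As functions of $1/\gamma$, the numbers $\theta_t$ and $\theta_t'$ are periodic, with means $\mu_t-\eta-\frac12$ and $\eta-\frac12$. So $\sum_t\pi_t(\theta_t-\theta_t')$ has long-run mean $\bar\mu-2\eta$. It thus exceeds $\bar\mu-3\eta$ for arbitrarily small $\gamma$, and there (15) is negative. ∎

The Rawlsian results need a bound that holds for exceptional individuals too.

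**Lemma B.1.** *Fix $k$ and the two distributions. In any equilibrium, a green $a$ with $x_a=O(\gamma)$ satisfies $\gamma\le P_ax_a+O(\gamma^2)$.*

*Proof.* By (5), $d_a=\mu_G/x_a>k$. If some $i\in O_a$ has $v_i\le x_a$, then $x_i\le x_a+O(\gamma^2)$ by (5). Otherwise $O_a$ is a clique by (Cl). Then each $i\in O_a$ has $d_i\ge d_a-k$, and again
$$x_i\le\mu_G/(d_a-k)=x_a+O(\gamma^2).$$
Now apply $\gamma\le(P_a+\gamma)x_i$. ∎

**Proof of Theorem 4.2.** Write $\mu=\mu_B$, $z=z_B$ and $\zeta=\rho k(\hat r-1)$. By (1),
$$W_{\min}(E')\le U_B(E')\le1-L_B+\gamma\big[\tfrac12\mu(1+\mu)+k'+(1+\mu)\rho'k'(r-1)+1\big]+O(\gamma^2).$$
So it suffices to show that every individual $a$ in $E$ has
$$u_a\ge1-L_B+\gamma\big[\tfrac12\mu(1+\mu)+k+(1+\mu)\zeta-2\mu\big]-O(\gamma^2).\tag{16}$$

*Step 1: the least helpful individual.* Let $j$ minimize $x_j$ over the population. Put $\xi=x_j$ and $\bar P=\gamma(1-\xi)/\xi$. By (9), $\xi\le\gamma/z+O(\gamma^2)$. So $\bar P\ge z-O(\gamma)$ and $o_j\ge\mu/\xi-k>0$. Choose $i\in O_j$ as follows.

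- Case 1: some $i\in O_j$ has $v_i\le\xi$. Take such an $i$. By (5), $d_i\ge\mu/\xi-1$.
- Case 2: otherwise $O_j$ is a clique by (Cl). Take $i\in O_j$ with the smallest $x_i$. Then $d_i\ge o_j\ge\mu/\xi-k$.

In both cases, (K) gives
$$\bar P\le P_i\le q_ie^{-d_i\xi}\le q_ie^{-\mu}+O(\gamma).$$
Since $g_0<b_0$, this forces $i$ to be blue. It follows that
$$\bar P=z+O(\gamma),\qquad\xi=\gamma/z+O(\gamma^2),\qquad x_i=\mu/d_i=\xi+O(\gamma^2).$$
Also $d_i\le\mu/\xi\le o_j+k$, because $x_i\ge\xi$.

*Step 2: every green $a$ has $x_a\ge\hat r\xi-O(\gamma^2)$.* First suppose that (3) fails. We may assume $x_a=\alpha\xi$ with $1\le\alpha\le\hat r$. Then $P_a\le g_0e^{-d_a\xi}=g_0e^{-\mu_G/\alpha}$, and Lemma B.1 gives
$$z\le\alpha g_0e^{-\mu_G/\alpha}+O(\gamma).$$
The function of $\alpha$ on the right equals $z$ at $\hat r$ and has derivative at least $z_G$ for $\alpha\ge1$. So $\alpha\ge\hat r-O(\gamma)$.

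Now suppose that (3) holds. Individuals of degree below $2C$ have $v\ge\mu/(2C)>\gamma/p_*$, so they form a clique by (A). There are thus at most $2C$ of them. Their neighbors form a set $X$ of size at most $4C^2$. All neighbors of a blue $\ell\notin X$ have $x\le1/2$. By Lemma 3.2(b), $P_\ell\ge b_0e^{-8C}\ge3g_0$, so $\tau_\ell\le\gamma/(3g_0)$.

Let $a$ be the green with the smallest $x_a$. By (9), $x_a\le\gamma/z_G+O(\gamma^2)$. Put $w=\gamma/(P_a+\gamma)$. Each $\ell\in O_a$ has $x_\ell\ge w$ by (K), and hence $v_\ell\ge w/2>\gamma/(3g_0)$. So the blues in $O_a\setminus X$ form a clique. Its size is at most the degree of any member, and hence at most $\mu/w$.

Apart from this clique, $a$ has at most $k+4C^2$ blue neighbors. Its green neighbors have $x\ge x_a$. Therefore
$$\lambda_a\ge\mu_G-\mu\,(x_a/w-1)^+-O(\gamma).$$
Let $\alpha=P_a/z_G\le e^C$. Since $x_a/w\le\alpha+O(\gamma)$ and $P_a\le g_0e^{-\lambda_a}$, we get
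$$\ln\alpha\le\mu(\alpha-1)^++O(\gamma).$$
On $[1,e^C]$ we have $\ln\alpha\ge e^{-C}(\alpha-1)$, and $\mu<e^{-C}$. Hence $\alpha\le1+O(\gamma)$. Lemma B.1 now gives $x_a\ge\gamma/z_G-O(\gamma^2)=r\xi-O(\gamma^2)$.

*Step 3: a sharper bound on $\bar P$.* The blue $i$ from Step 1 has $\rho k$ recommended green neighbors. In Case 1, Step 2 gives $\lambda_i\ge d_i\xi+\zeta\xi-O(\gamma^2)$. In Case 2, all but at most $k+1$ neighbors of $i$ have $x\ge x_i$, and the rest have $x\ge x_i-O(\gamma^2)$. So $\lambda_i\ge d_ix_i+\zeta\xi-O(\gamma^2)$. In both cases,
$$\lambda_i\ge\mu+(\zeta-1)\xi-O(\gamma^2),\qquad\sum_{\ell\in N_i}x_\ell^2\ge\mu\xi-O(\gamma^2).$$
Using $1-x\le e^{-x-x^2/2}$, we obtain
$$\bar P\le P_i\le z+\gamma(1-\zeta-\mu/2)+O(\gamma^2).\tag{17}$$

*Step 4: every individual $a$ has $P_a\le\bar P+O(\gamma)$.* If $d_a\ge\mu/\xi-k-1$, then $P_a\le b_0e^{-d_a\xi}\le z+O(\gamma)$.

Otherwise $v_a>\xi$ by (5), and $d_a+1<o_j$. So some $\ell\in O_j$ is distinct from $a$ and not adjacent to $a$. Since $v_a>\xi\ge\tau_\ell$, condition (A) gives $v_\ell\le\tau_a\le\gamma/P_a$. Also $v_\ell\ge\xi-O(\gamma^2)$, by (5) and $x_\ell\ge\xi$. So again $P_a\le z+O(\gamma)$.

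*Step 5: link costs.* By Step 2, there is a number
$$H=b_0e^{-(k+\zeta)\xi+O(\gamma^2)}$$
with $q_a\prod_{\ell\in Q_a}(1-x_\ell)\le H$ for every blue $a$. The same bound holds for greens, as $g_0<b_0$.

Let $\tilde P=\min\{P_a,\bar P\}$. By (K) and $x_\ell\ge\xi$, every $\ell\in O_a$ satisfies
$$-\ln(1-x_\ell)\ge\ln(1+\gamma/\tilde P)\ge\frac{\gamma}{\tilde P+\gamma/2}.$$
Summing over $O_a$ gives $\gamma o_a\le(\tilde P+\gamma/2)\ln(H/P_a)$. Hence $1-u_a\le J(P_a)$, where
$$J(P)=P+\big(\min\{P,\bar P\}+\gamma/2\big)\ln(H/P).$$
On $[p_*,\bar P]$ we have $J'(P)=\ln(H/P)-\gamma/(2P)\ge\mu-O(\gamma)>0$. On $[\bar P,\bar P+O(\gamma)]$ we have $J'(P)=O(\gamma)$. By Step 4,
$$1-u_a\le J(\bar P)+O(\gamma^2)=z+\mu\bar P+\gamma(\mu/2-k-\zeta)+O(\gamma^2).$$
Substituting (17) gives (16). ∎

**Proof of Corollary 4.3.** Choose $\underline b_0\in[1/2,1)$ with $C(1-\underline b_0)<e^{-C}$. Then $\mu_B<e^{-C}$ and $z_B\ge1/(2e)$. Next choose $\bar g_0$ so small that (3) holds, $z_B\ge3g_0$, and
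$$\pi_B(z_B-g_0)(1/g_0-1/z_B)\ge C+2.\tag{18}$$
Since $z_G\le L_G\le g_0$ and $L_B\ge z_B$, we get $\pi_B\Pi\ge C+2$ and $\hat r=r\ge3$. Theorems 4.1(a) and 4.2 now give all the comparisons for small $\gamma$.

Next let $\gamma>b_0(1-b_0-b_1)=b_0f_B(1)$. An organic link from $i$ to a blue $j$ would require $\gamma\le P_ix_j/(1-x_j)\le b_0f_B(1)$. So there are no such links, and every blue has $x=x_B:=f_B(k)<\gamma/b_0$.

All organic neighbors of greens are now green. The proofs of Proposition 3.4 and Lemma B.1 therefore apply to greens using (5) only for $g$, with constants independent of $b$. Put
$$\omega=\gamma/z_G-x_B\ge\gamma(1/g_0-1/b_0).$$
A 2-typical green has $T_i=-\sigma k\omega+O(\gamma^2)$, so
$$U_G=1-L_G+\gamma\big[\tfrac12\mu_G(1+\mu_G)+k-\theta_G\big]-L_G\sigma k\omega+O(\gamma^2).$$
A 2-typical blue has utility
$$1-b_0+b_0k(x_B+\rho\omega)+O(\gamma^2).\tag{19}$$
Each unit of $\rho k$ thus adds $\pi_B(b_0-L_G)\omega$ to $W$. By (18), this is at least $(C+2)\gamma$. The choice of $\theta_G$ changes $W$ by at most $(C+1)\gamma$, and the other terms involving $k$ are nonnegative. This proves the comparisons for $W$.

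For $W_{\min}$, let $a$ be the green with the smallest $x_a$, so $x_a=O(\gamma)$. Then $P_a\le g_0e^{-o_ax_a}\le z_G+O(\gamma)$. Lemma B.1 gives $x_a\ge\gamma/z_G-O(\gamma^2)$. Hence (19) is a lower bound for every blue. Greens have utility at least $1-g_0\ge1-b_0+2g_0$. So $W_{\min}$ is given by (19), and each unit of $\rho k$ adds $b_0\omega\ge2\gamma$ to it. ∎

**Proof of Corollary 4.4.** We have
$$S(Q)=k+\frac kn\Big(\sum_{i,j}A_{ij}\frac{L_i}{z_j}-\sum_i\frac{L_i}{z_i}\Big).$$
Along the list, $L_i$ is nondecreasing and $1/z_i$ is nonincreasing. By Birkhoff's theorem and the rearrangement inequality, the double sum is at most $\sum_iL_i/z_{n+1-i}$. The mirror policy attains this value. Its blocks have even sizes, so Proposition 3.3 applies with the blocks as groups. The welfare bound follows from (15). ∎

**Proof of Theorem 4.5.** Let $y_G,y_B$ solve (2). If $y_G<y_B$, then $T_G^*\ge0\ge T_B^*$. This would give $y_G\ge\phi_G(0)\ge\phi_B(0)\ge y_B$. So $y_G\ge y_B>0$.

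Put $T=\rho(y_G-y_B)$ and $\beta=\pi_B/\pi_G\le1$. Then $T_B^*=T$ and $T_G^*=-\beta T$. By Proposition 3.5, $1-W(E_\rho)$ is within $K\gamma$ of
$$\mathcal L(T)=\pi_B\Lambda_B(T)+\pi_G\Lambda_G(-\beta T).$$
Likewise, $1-W(E^0)$ is within $K\gamma$ of $\pi_BL_B+\pi_GL_G$.

(a) Let $\rho=1$. Put
$$h_t=\mu_t-y_t\ge0,\qquad w_t=q_te^{-h_t},\qquad R_B=y_G,\qquad R_G=(1-\beta)y_G+\beta y_B\le R_B.$$
Then $P_t^*:=z_te^{-T_t^*}=w_te^{-R_t}\le1$ and $y_t=\min\{\mu_t,\kappa/P_t^*\}$. With $\chi_t=w_t(1+h_t)$, it follows that
$$\Lambda_t(T_t^*)=\chi_te^{-R_t},\qquad L_t=\chi_te^{-y_t}+z_ty_t.$$

We claim that $w_G\le w_B$. If $h_B=0$, then $w_B=b_0\ge w_G$. Otherwise $P_B^*=\kappa/y_B\ge\kappa/y_G\ge P_G^*$, and the claim follows from $R_B\ge R_G$.

Now $\chi_t=w_t(1+\ln(q_t/w_t))$ is increasing in $q_t$ and in $w_t\le q_t$. So $\chi_G\le\chi_B$. By convexity of the exponential,
$$\begin{aligned}\mathcal L(T)&\le\pi_G\chi_Ge^{-y_G}+\pi_B\chi_G\big(e^{-y_B}-e^{-y_G}\big)+\pi_B\chi_Be^{-y_G}\\&\le\pi_G\chi_Ge^{-y_G}+\pi_B\chi_Be^{-y_B}\\&\le\pi_GL_G+\pi_BL_B-\pi_Gz_Gy_G.\end{aligned}$$
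Since $\pi_G\ge1/2$ and $y_G\ge\min\{\mu_G,\kappa\}$, part (a) follows.

(b) The function $\Gamma(X)=\phi_G(-\beta X)-\phi_B(X)$ is nonincreasing and $2C$-Lipschitz. We have $T=\rho\Gamma(T)$ and $\Gamma(T)\ge0$. Hence $\Gamma(T)\ge\Gamma(0)-2C\,\Gamma(T)$.

Let $T'$ correspond to $\rho'$. If $T<T'$, then $T=\rho\Gamma(T)\ge\rho'\Gamma(T')=T'$, a contradiction. So $T\ge T'$, and
$$T-T'\ge(\rho-\rho')\Gamma(T)-2C(T-T').$$
Combining these bounds, and using the definition of $\phi$,
$$T-T'\ge\frac{(\rho-\rho')\,\Gamma(0)}{(1+2C)^2},\qquad\Gamma(0)\ge\min\Big\{\mu_G-\mu_B,\ \kappa\Big(\frac1{z_G}-\frac1{z_B}\Big)\Big\}.$$
It remains to bound $\Gamma(0)/\min\{\kappa,1\}$, and $-\mathcal L'$ on $[0,T]$, below by positive constants. Note that $T\le y_G\le\min\{\mu_G,\kappa/z_G\}$.

If $\kappa$ is small enough, then $\Gamma(0)=\kappa(1/z_G-1/z_B)$. Moreover, both maxima defining $\mathcal L$ are attained by their second terms on $[0,T]$. There,
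$$-\mathcal L'(X)=\pi_B\big(L_Be^{-X}-L_Ge^{\beta X}\big)\ge\pi_B(L_B-L_G)/2.$$
For arbitrary $\kappa$, the assumption $\mu_G>\mu_B$ gives the required bound on $\Gamma(0)$. Almost everywhere on $[0,\mu_G]$,
$$-\mathcal L'(X)\ge\pi_B\big(z_Be^{-\mu_G}-(1+\mu_G)g_0\big),$$
which is positive by the remaining assumption. ∎

**Proof of Proposition 4.6.** (a) Let $\varepsilon$ be small in terms of $k$. Take
$$g_0=\varepsilon,\quad g_3=1-\varepsilon,\qquad b_0=1-\varepsilon^4,\quad b_2=\varepsilon^4,\qquad\gamma=\varepsilon^3.$$
Without recommendations, put the greens on a cycle and leave the blues isolated. Each green has $x_i=1-\varepsilon$ and $P_i=\varepsilon^3$. So (K) holds and everyone is content. This equilibrium has $2W\ge1-3\varepsilon^3$.

Under $(k,1)$, take the equilibrium built in Proposition 3.3. It has $d_B=k$, because $f_B<\gamma$. For $h\ge\max\{4,k+1\}$,
$$1/h\le f_G(h)\le2/h,\qquad(1-f_G(h))^h\ge1/16,\qquad(1-f_B(k))^k\ge1/2.$$
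Thus $M_G(h;d)\ge\varepsilon/(32h)$, so $d_G\ge\lfloor1/(32\varepsilon^2)\rfloor$. Each green has $P_i\ge\varepsilon/32$, and each blue has utility at most $\varepsilon^4+2k/d_G$. Hence
$$2W\le1-\varepsilon/32+O(k\varepsilon^2)<1-3\varepsilon^3.$$

(b) Use the notation of the previous proof. Since $\kappa\ge C$ and $T_t^*\ge-\mu_t$, we have $y_t=\mu_t$ for both groups. So $T=\rho(\mu_G-\mu_B)$ and
$$\mathcal L(T)=\tfrac12\big(z_Be^{-T}+z_Ge^{T}\big).$$
This is strictly convex in $\rho$, with its minimum at
$$\rho^*=\frac12+\frac{\ln(b_0/g_0)}{2(\mu_G-\mu_B)}\in[\tfrac12,1).$$
Its value at $\rho=1$ exceeds the minimum by a constant independent of $\gamma$ and $k$. Take $\rho=\lfloor\rho^*k\rfloor/k=\rho^*-O(\gamma)$ and apply Proposition 3.5. ∎
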